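# Optimal Safe Exploration for Active Learning with a Narrow Warning Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much warning a technical system has to give in order to be explored safely. We study the feedback model of Schreiter et al. (2015), where the safety function can be measured only in a band of width $w$ around the decision boundary and all other queries return a class label. For squared exponential and sufficiently smooth Matérn Gaussian process (GP) priors in $d$ dimensions, learning the safe region with failure probability $\delta$ takes $w^{-1}\max(w,\delta)^{-(d/2-1)_+}$ queries, up to powers of $\log(1/\delta)$. At a fixed safety level, $n$ queries therefore need a band of width only $1/n$, in every dimension. If safety must be certain for all functions with bounded first and second derivatives, the optimal cost is of order $w^{-1}$, $w^{-1}\log(1/w)$ and $w^{-d/2}$ for $d=1$, $d=2$ and $d\ge3$. For smaller budgets and Matérn priors, we determine the exact number of unavoidable failures.

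## 1 Introduction

Safe active learning selects informative measurements of a physical system while avoiding inputs that would damage it. Safety is described by an unknown function $g$, and a query with $g(x)\le0$ is a failure. Schreiter et al. (2015) formulated this task for systems that say little about $g$. Far from the decision boundary, the agent receives only a label. A graded signal is available only in a band around the boundary, where it acts as a warning.

These authors bound the failure probability of their algorithm, but do not show that it makes progress. They argue that some feedback is indispensable, observe in an experiment that a small band suffices, and note that more safety costs more samples. This leaves three questions: (i) how narrow the band may be, (ii) how the cost depends on the safety level, and (iii) how many failures occur if the band is too narrow for the budget.

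We answer all three by matching upper and lower bounds. The difficulty is that a positive label does not reveal how far away the boundary is. The obvious safe strategy moves in steps of length about $w$, so that it cannot jump over the band, and needs about $w^{-d}$ queries.

Our algorithm instead exploits the absence of warnings. If no warning occurs on a coarse skeleton, any unsafe region hidden inside it is small, and smoothness forces $g$ to enter such a region with a small slope. The agent may therefore take *longer* steps as it refines the skeleton. This lowers the cost to $w^{-d/2}$ with certainty for $d\ge3$, and to $w^{-1}$ with any fixed probability under a GP prior.

Section 2 reviews earlier work, and Section 3 describes the setting and the algorithm. The theorems are stated in Section 4 and compared in Section 5. Section 6 concludes, and the appendix contains the remaining proofs.

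## 2 Related Work

Exploration guarantees for GPs usually assume a real-valued safety measurement at every query. This holds for safe optimization (Sui et al., 2015; Turchetta et al., 2019), for safe active learning (Zimmer et al., 2018; Li et al., 2022), and for the analyses by Bottero et al. (2022), Hübotter et al. (2024) and Prajapat et al. (2024). These results rest on the decay of the posterior variance, which a constant positive label does not provide. Safe sets built from a Lipschitz constant (Sui et al., 2015; Fiedler et al., 2024) need only lower bounds on $g$. They carry over to our model and yield the order $w^{-d}$. We know of no better guarantee for this model.

For binary feedback, Bennett et al. (2023) obtain safety from an oracle that labels actions without executing them. Sabato et al. (2013) study active learning in which only negative labels are costly. Korostelev (1999) and Castro and Nowak (2008) learn smooth decision boundaries by line searches and piecewise polynomial interpolation, querying freely on both sides.

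Our boundary routine combines that interpolation with predictor-corrector continuation (Allgower and Georg, 1990). The slope estimate is a local form of the inequality of Glaeser (1963), and the subdivision resembles the decomposition of Fefferman and Phong (1978). Trading failures for queries on a single line is the classical egg-dropping puzzle (Konhauser et al., 1996).

## 3 Safe Exploration with a Warning Band

The input space is $\mathbb X=[-1,1]^d$. To avoid edge effects, $g$ is defined and may be queried on $\mathbb X'=[-2,2]^d$. The lower bounds grant the same freedom. A query at $x$ returns

$$
\text{label }+1\ \text{ if } g(x)\ge w,\qquad h=g(x)/w+\varepsilon\ \text{ if } |g(x)|<w,\qquad \text{label }-1\ \text{ if } g(x)\le-w .
$$

The noise $\varepsilon\sim\mathcal N(0,\tau^2)$ is independent across queries, and $\tau=0$ is allowed. A reading $h$ is called a *warning*. Schreiter et al. (2015) fix the band at $(-1,1)$, so that $w$ corresponds to the reciprocal of their signal magnitude $\sigma_g$. The origin is a starting point with $g(0)\ge w$.

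Let $\Omega_\epsilon$ be the connected component of $\{x\in\mathbb X:g(x)\ge\epsilon\}$ containing the origin, or the empty set if $g(0)<\epsilon$. A *scheme* with budget $n$ makes at most $n$ adaptive, possibly randomized queries and outputs a set $U$. The output is *correct* if

$$
\Omega_{Kw}\subseteq U\subseteq\{g>0\},
$$

and a run is *successful* if it has no failure and a correct output. The upper bounds hold for a suitable constant $K$, and the lower bounds for every fixed $K$. Observations of an independent regression function count as internal randomness.

Derivatives are measured in operator norm. Constants $c,C>0$ may depend on $d$, $K$, $\tau$, the smoothness and the prior, but not on $w$ or $n$. They depend on $\delta$ only where this is stated.

### 3.1 Gaussian Processes

Fix an integer $s\ge\max(2,d-1)$. Our priors are centered GPs with a squared exponential covariance, or a Matérn covariance of smoothness greater than $s$. The hyperparameters are known. We use the following standard facts, cf. Azaïs and Wschebor (2009) and van der Vaart and van Zanten (2008).

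- **(P1)** The paths are $C^s$, and their $C^s(\mathbb X')$ norm exceeds $\Lambda$ with probability at most $Ce^{-c\Lambda^2}$. The vector $(g(x),\nabla g(x))$ has a bounded density. Almost surely, no zero of $g$ is a critical point.
- **(P2)** For some Gaussian bell function $\phi>0$, the reproducing kernel Hilbert space (RKHS) contains $p\phi$ for every polynomial $p$. The Matérn RKHS also contains all smooth functions with compact support.
- **(P3)** For linearly independent RKHS functions $\chi_1,\dots,\chi_j$, we can write $g=g_\perp+\sum_i\xi_i\chi_i$ with a nondegenerate Gaussian vector $\xi$ independent of $g_\perp$. The support of the prior in $C^2(\mathbb X')$ is the closure of the RKHS, which is the whole space by (P2).

Success probabilities are conditional on $g(0)\ge w$. For small $w$, this conditioning increases probabilities by a factor of at most three.

### 3.2 Exploration Strategy

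After a warning, the agent uses two routines. The first measures the slope.

**Lemma 1.** *Let $y\in[-3/2,3/2]^d$, $w/2\le g(y)<w$, $|\nabla g(y)|\le\lambda$ and $\|\nabla^2g\|\le L$, where $L\ge1$ and $Lw\le\min(1,\lambda^2)$. If the readings $h$ have error at most $\eta$, then $2d+1$ safe queries determine each partial derivative of $g$ at $y$ up to $32\eta\lambda+Lw/\lambda$.*

The second follows a steep piece of the decision boundary from its safe side.

**Lemma 2.** *For every integer $s\ge2$ and $L\ge1$ there are $\varrho,w_0,C>0$ with the following property. Let $w\le w_0$ and $w/2\le g(y)<w$. Let the derivatives of orders $1,\dots,s$ be bounded by $L$ on the ball $B(y,1/2)$, and let a unit vector $e$ with $\partial_eg(y)\ge1/L$ be known. Then $Cw^{-(d-1)/s}$ safe queries yield a set $U_y$ with*

$$
\{g\ge Cw\}\cap B(y,\varrho)\subseteq U_y\subseteq\{g\ge w\}.
$$

*They also determine, up to Hausdorff distance $Cw$, a connected piece of the zero set that contains all zeros in $B(y,\varrho)$. Every point of this piece is within $Cw^{1/s}$ of a queried point with $w/2\le g<w$.*

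Both proofs are given in the appendix.

### 3.3 Safety Constraint

Suppose that the derivatives of $g$ of orders $1,\dots,s$ are bounded by one, where $s\ge2$. Fix a small $\kappa\le1/(16d)$ with $1/\kappa\in\mathbb N$. For each *level* $\lambda\in\{1,\frac12,\frac14,\dots\}$, tile $\mathbb X$ by closed cubes of side $a=\kappa\lambda$. Each cube $Q$ has $2^d$ children and the enlargement $Q^*=Q+[-a,a]^d$. We call $Q$ *flat* if

$$
|\nabla g(x)|\le\lambda\quad\text{for all }x\in Q^*\text{ with }g(x)\le w. \tag{1}
$$

All cubes of level one are flat. A *walk* queries points along a segment in $Q^*$, at distances of at most $w/(2\lambda)$, and stops at the first response other than $+1$.

**Lemma 3.** *Let $Q$ be flat.*

1. *A walk that starts at a point with $g\ge w/2$ visits only such points.*
2. *If all vertices of $Q^*$ have label $+1$, then $g\ge w-\frac98da^2$ on $Q^*$, and the children of $Q$ are flat.*
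3. *If some $y\in Q^*$ has $g(y)<w$ and $|\nabla g(y)|\le\frac5{16}\lambda$, then $g<w+\frac32\sqrt d\,a\lambda$ on $Q^*$, and the children of $Q$ are flat.*

*Proof (Lemma 3).* Every step starts at a point with $g\ge w$. After the last point of the step with $g\ge w$, the slope is at most $\lambda$ by (1). This proves the first claim.

The multilinear interpolant of $g$ at the vertices of $Q^*$ has error at most $d(3a)^2/8$, which gives the lower bound in the second claim. Now let $x\in Q+[-a/2,a/2]^d$ satisfy $g(x)\le w$. A move of length $a/2$ against the gradient stays in $Q^*$, and so

$$
w-\tfrac98da^2\le w-\tfrac a2|\nabla g(x)|+\tfrac18a^2 .
$$

Hence $|\nabla g(x)|\le3da\le\lambda/2$.

In the third case, $|\nabla g|\le\frac5{16}\lambda+3\sqrt d\,a\le\lambda/2$ on all of $Q^*$. Both assertions follow. $\square$

### 3.4 Multiscale Safe Exploration: The Algorithm

Take $\varrho,w_0$ from Lemma 2 with $L=6$. Choose $\kappa$ and $\eta$ so small that

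$$
3\sqrt d\,\kappa\le\varrho,\qquad12d\kappa^2\le w_0,\qquad\sqrt d\,(32\eta+12d\kappa^2)\le\tfrac1{16}. \tag{2}
$$

A cube is *final* if $3da^2\le w$. We take $w$ so small that the cubes of level one are not final.

> **Algorithm 1** Multiscale Safe Exploration
>
> **Require:** band width $w$, cutoff $\lambda_*\ge0$
>
> Set $U=\{0\}$ and put all cubes of level one on a waiting list. While some waiting cube $Q$ meets $U$, remove it from the list and process it as follows, where $\lambda$ is its level. Then return $U$.
>
> 1. If $\lambda\le\lambda_*$, add $Q$ to $U$ and skip the remaining steps.
> 2. Walk from a point of $Q\cap U$ to each vertex of $Q^*$, until a warning occurs.
> 3. If a warning occurred at $y$, compute an estimate $\hat p$ of $\nabla g(y)$ by Lemma 1.
> 4. If a warning occurred and $|\hat p|>\lambda/4$, apply Lemma 2 to $x\mapsto\lambda^{-2}g(y+\lambda x)$, with band width $w/\lambda^2$ and $e=\hat p/|\hat p|$. Add the resulting set, in the original coordinates, to $U$.
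> 5. Otherwise, if $Q$ is not final, put its children on the list.
> 6. Otherwise, if no warning occurred, add $Q$ to $U$.

## 4 Theoretical Analysis

We begin with a deterministic guarantee, from which the first two upper bounds follow.

**Lemma 4.** *In the setting of Section 3.3, let the readings in step 3 have error at most $\eta$. If $\lambda_*>0$, assume also that*

$$
\text{no }x\in[-3/2,3/2]^d\text{ satisfies both }0\le g(x)\le w\text{ and }|\nabla g(x)|\le\lambda_*. \tag{3}
$$

*Then Algorithm 1 is successful, with $K$ depending only on $d$ and $s$. Its number of queries is at most*

$$
C\sum_{\lambda}\lambda^{-d}\left[\frac{\lambda^2}w+\Big(\frac{\lambda^2}w\Big)^{(d-1)/s}\right], \tag{4}
$$

*where the sum runs over the levels $\lambda\ge\max(\sqrt w,\lambda_*)$.*

*Proof (Lemma 4).* Final cubes are never split, so every processed cube has $w\le12d\kappa^2\lambda^2\le\lambda^2$. We show by induction that all waiting cubes are flat, that $U\subseteq\{g\ge w/2\}$, and that every processed cube which is not split satisfies

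$$
Q\cap\{g\ge Kw\}\subseteq U. \tag{5}
$$

In step 1, (1) and (3) exclude values in $[0,w]$ on $Q$. Since $Q$ meets $U$, we have $g>w$ on $Q$.

Step 2 is safe by Lemma 3, and a warning point has $w/2\le g(y)<w$ and $|\nabla g(y)|\le\lambda$. By Lemma 1 and (2), step 3 is safe and $|\hat p-\nabla g(y)|\le\lambda/16$.

In step 4 we therefore have $\partial_eg(y)\ge\lambda/6$. The rescaled function satisfies the assumptions of Lemma 2 with $L=6$, and $Q\subseteq B(y,\varrho\lambda)$. This gives safety and (5).

In the remaining cases, the second or third claim of Lemma 3 applies, so the children are flat. On a final cube, these claims give $g\ge w/2$ if there was no warning, and $g<w/\kappa$ otherwise. Thus (5) holds for $K\ge1/\kappa$.

At termination, $\mathbb X$ is covered by finitely many closed cubes, each of which satisfies (5) or is disjoint from $U$. The two kinds split $\Omega_{Kw}$ into two disjoint closed sets. Since $\Omega_{Kw}$ is connected and $0\in U$, we obtain $\Omega_{Kw}\subseteq U$.

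There are $C\lambda^{-d}$ cubes of level $\lambda$. In each, the walks and Lemma 1 take $C\lambda^2/w$ queries, and Lemma 2 accounts for the second term in (4). $\square$

The first theorem concerns safety without a prior. Let $\mathcal G$ be the set of all $g\in C^2(\mathbb X')$ with $|\nabla g|\le1$, $\|\nabla^2g\|\le1$ and $g(0)\ge w$. Define

$$
N_0(w)=\begin{cases}w^{-1},&d=1,\\ w^{-1}\log(1/w),&d=2,\\ w^{-d/2},&d\ge3.\end{cases}
$$

**Theorem 1.** *Let $w\le c$, and let the readings have error at most $\eta$. Algorithm 1 with $\lambda_*=0$ is successful for every $g\in\mathcal G$ and makes at most $CN_0(w)$ queries. Conversely, a scheme that is successful with probability at least $9/10$ for every $g\in\mathcal G$ needs a budget of at least $cN_0(w)$. This holds even for exact readings, and even if $g$ is known to lie in the unit ball of a squared exponential RKHS.*

The upper bound is (4) with $s=2$: the first terms sum to $O(N_0(w))$ and the second to $O(w^{-d/2})$. The lower bound is proved in the appendix.

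For comparison, consider an agent that reads $g$ exactly everywhere and may fail freely. It still needs order $w^{-d/2}$ queries on $\mathcal G$, because an unsafe dent of radius $C\sqrt w$ can be hidden in the constant function $Kw$. For $d\ge3$, safety and the loss of all readings outside the band thus cost only a constant factor.

We now turn to the Bayesian notion of safety used by Schreiter et al. (2015). Let $n^*(w,\delta)$ be the smallest budget of a scheme that is successful with probability at least $1-\delta$. Put

$$
N(w,\delta)=\frac1w\,\max(w,\delta)^{-(d/2-1)_+}.
$$

**Theorem 2.** *For every prior of Section 3.1, every $\tau\ge0$ and all $w,\delta\le c$,*

$$
c\,N(w,\delta)\le n^*(w,\delta)\le C\,N(w,\delta)\log^C(1/\delta).
$$

*Proof (Theorem 2, upper bound).* Let $\Lambda=C\sqrt{\log(1/\delta)}$, $\tilde g=g/\Lambda$ and $\tilde w=w/\Lambda$. This scaling leaves the responses unchanged. By (P1), the derivatives of $\tilde g$ up to order $s$ are bounded by one, except with probability $\delta/3$.

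Put $\lambda_0^2=c\delta/\Lambda^{d+1}$. We run Algorithm 1 on $\tilde g$, with $\lambda_*=\lambda_0$ if $\lambda_0^2\ge\tilde w$ and with $\lambda_*=0$ otherwise. Suppose that, in the first case, the derivative bounds hold but (3) is violated at some $x$. Then $|\tilde g|\le3\lambda_0^2$ and $|\nabla\tilde g|\le2\lambda_0$ on $B(x,\lambda_0)$. By (P1), the set on which these two inequalities hold has expected volume at most $C\Lambda^{d+1}\lambda_0^{d+2}$. Markov's inequality bounds the probability of this event by $C\Lambda^{d+1}\lambda_0^2\le\delta/3$.

In both cases, all levels in (4) satisfy $\lambda^2\ge c\max(w,\delta)/\Lambda^{d+1}$. In particular, step 3 needs at most $\delta^{-C}$ readings. Averaging each over $C\log(1/\delta)$ repeated queries makes all their errors at most $\eta$, except with probability $\delta/3$.

Since $s\ge d-1$, the sum (4) is at most $C\Lambda w^{-1}\sum_\lambda\lambda^{2-d}$, which gives the stated budget. On the exceptional events we stop when this budget is exhausted. $\square$

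The lower bound is again proved in the appendix. Once $U$ is known, every design in $U$ is safe. For example, greedy entropy sampling on $U$ obtains a fraction $1-1/e$ of the information gain of the best equally large design in $\Omega_{Kw}$ (Nemhauser et al., 1978).

One might hope to obtain a good design more cheaply by not certifying a region at all. The next statement excludes this. Call a run with budget $n$ *$A$-space-filling* if every point of $\Omega_{Kw}$ lies within $An^{-1/d}$ of a query.

**Corollary 1.** *In the setting of Theorem 2, if $n\ge2n^*(w,\delta)$, some scheme is failure-free and $C$-space-filling with probability at least $1-\delta$. Conversely, for fixed $A$ and $n\ge n_0(A)$, a scheme that is failure-free and $A$-space-filling with this probability requires $n\ge c_AN(w,\delta)$.*

Finally, we consider budgets below $1/w$. Let $\Omega$ be the component of $\{g>0\}$ containing the origin, and let $E$ be the event that its closure lies in the interior of $\mathbb X$. This event has positive probability by (P3). On $E$, let $m$ be the number of connected components of the decision boundary $\partial\Omega$.

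**Theorem 3.** *Fix an integer $k\ge0$ and a prior of Section 3.1.*

1. *For every $\delta>0$ there are $C,K$ such that, for small $w$, some scheme with budget $C(w^{-1/(k+1)}+w^{-(d-1)/s})$ has the following property. On $E$, apart from an event of probability $\delta$, it is correct and fails at most $km$ times.*
2. *For any schemes with budget $o(w^{-1/(k+1)})$, the probability that $E$ holds, the output is correct and fewer than $k+1$ failures occur tends to zero as $w\to0$. For Matérn priors, this remains true with "fewer than $(k+1)m$ failures".*

Consider a Matérn prior and the budget $n=w^{-\alpha}$, where $\alpha>(d-1)/s$ and $1/\alpha$ is not an integer. By Theorem 3, the number of failures that is necessary and sufficient is exactly

$$
m\left\lfloor\frac{\log(1/w)}{\log n}\right\rfloor .
$$

It depends on the system only through the number of boundary components.

## 5 Evaluation of the Bounds

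Table 1 lists the resulting orders. The dimensions one and five are those of the experiments by Schreiter et al. (2015). We report no numerical experiments.

**Table 1.** Queries needed to learn the safe region without failure. The last row omits powers of $\log(1/\delta)$.

| | $d=1$ | $d=2$ | $d=5$ |
|---|---|---|---|
| Lipschitz expansion | $w^{-1}$ | $w^{-2}$ | $w^{-5}$ |
| Optimal, certain safety | $w^{-1}$ | $w^{-1}\log(1/w)$ | $w^{-5/2}$ |
| Optimal, GP prior, $\delta\ge w$ | $w^{-1}$ | $w^{-1}$ | $w^{-1}\delta^{-3/2}$ |

The polynomial dependence on $1/\delta$ contrasts with the logarithmic dependence familiar from full feedback. It is caused by small unsafe holes. A hole of radius $r$ occurs with prior probability of order $r^2$, so the agent must search safely for all holes down to radius $\sqrt\delta$. At $\delta\approx w$, this cost reaches the worst-case cost.

## 6 Conclusion and Outlook

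We have determined the cost of safe exploration when graded feedback exists only near the decision boundary. Under a smooth GP prior and at a fixed safety level, a band of width of order $1/n$ is necessary and sufficient in every dimension. For $d\ge3$, certain safety requires width of order $n^{-2/d}$.

Some gaps remain. The powers of $\log(1/\delta)$ in Theorem 2 are not matched, and our constants grow quickly with $d$. For the squared exponential kernel, the failure counts in Theorem 3 match only up to the factor $m$, because one boundary component of an analytic function may reveal information about the others.

## 7 Appendix

### 7.1 Proofs for the Local Routines

*Proof (Lemma 1).* Let $\ell=w/(8\lambda)$, and query $y$ and the points $y\pm\ell e_i$. The gradient has norm at most $2\lambda$ on $B(y,\ell)$, so all these points have $g\ge w/4$. Put

$$
D_i^\pm=\big(g(y)-g(y\pm\ell e_i)\big)_+ .
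$$

This number is zero if the neighbor has label $+1$, and is otherwise known up to $2\eta w$. By Taylor's formula, it differs from $(\mp\ell\,\partial_ig(y))_+$ by at most $L\ell^2/2$. The measured value of $(D_i^--D_i^+)/\ell$ thus differs from $\partial_ig(y)$ by at most $4\eta w/\ell+L\ell$. $\square$

*Proof (Lemma 2).* Use orthogonal coordinates $(z,t)\in\mathbb R^{d-1}\times\mathbb R$ centered at $y$, with $t$ along $e$. On the ball of radius $r=1/(2L^2)$ we have $1/(2L)\le\partial_tg\le L$. For small $\varrho$ and $w_0$, this ball contains the box $\{|z|_\infty\le2\varrho,\ |t|\le r/2\}$, and the zeros in the box form the graph of a function $\psi$ with $|\psi|\le r/4$. The implicit function theorem gives $\|\psi\|_{C^s}\le C$. Above the graph,

$$
\frac{t-\psi(z)}{2L}\le g(z,t)\le L\,(t-\psi(z)). \tag{6}
$$

*Probes.* Suppose that a prediction $\tilde\psi$ with $|\tilde\psi-\psi(z)|\le Aw$ is available, where $A$ is a constant. Start at height $\tilde\psi+(A+2L)w$, where the label is $+1$ by (6). Descend in steps of $w/(2L)$ until the first warning. All queried points have $g\ge w/2$, and there are $O(A)$ of them. By (6), the last height determines $\psi(z)$ up to $2Lw$. This accuracy does not depend on $A$, so errors do not accumulate from probe to probe.

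*Extension.* Consider a grid of spacing $\Delta\le w^{1/s}$. Along each axis, the $s$-th differences of $\psi$ are at most $C\Delta^s\le Cw$ in absolute value. Probes at $s$ consecutive grid points therefore predict the next value, in either direction, up to $(C+2^{s+1}L)w$. Hence a probed block $\{0,\Delta,\dots,(s-1)\Delta\}^{d-1}$ can be extended to any larger rectangular block, one coordinate after another, with $O(1)$ queries per grid point.

*Doubling.* Begin with $\Delta=w$. On the first block, the prediction zero has error $O(w)$, since $|\psi(0)|\le2Lw$. Extend this block to $2s-1$ points per axis. The result contains a block of spacing $2\Delta$. After $O(\log(1/w))$ doublings we reach $w^{1/s}/2<\Delta\le w^{1/s}$, and we then extend to all grid points with $|z|_\infty\le2\varrho$. The total cost is $O(w^{-(d-1)/s})$. For $d=1$, a single probe suffices.

*Interpolation.* Tensor product Lagrange interpolation on blocks of $s^{d-1}$ nodes has bounded operator norm and reproduces polynomials of degree less than $s$. By Taylor's formula, it yields $\hat\psi$ with $|\hat\psi-\psi|\le C_1w$ for $|z|_\infty\le\varrho$. Let $U_y$ consist of the points with $|z|_\infty\le\varrho$ and $\hat\psi(z)+(C_1+2L)w\le t\le r/2$. The inclusions follow from (6). The graph of $\hat\psi$ and the endpoints of the probes give the other two assertions. $\square$

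### 7.2 Proofs of the Lower Bounds for Safe Schemes

Fix the internal randomness of a scheme. Its *default run* is the run in which all responses are $+1$. Denote the queries of this run by $x_1,\dots,x_n$, and call the default *complete* if its output contains $\mathbb X$. We use the following observation.

> If the default is complete, $g$ has an unsafe point in $\mathbb X$, and $|g(x_i)|\ge w$ for all $i$, then the run on $g$ is not successful.

Indeed, the first deviation from the default run would be a label $-1$, which is a failure. Without a deviation, the output contains the unsafe point.

Next, we construct functions with a hidden hole. Let $\phi$ be as in (P2), with $\phi\ge b>0$ on $\mathbb X'$, and let $q$ satisfy $I\preceq\nabla^2q\preceq3I$ on $\mathbb X'$. For a center $v\in V=[\frac12,1]^d$ and a depth $t\in(0,\frac1{16}]$, put

$$
g_{v,t}(x)=\phi(x)\,\big(q(x)-q(v)-\langle\nabla q(v),x-v\rangle-t\big). \tag{7}
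$$

The bracket lies between $\frac12|x-v|^2-t$ and $\frac32|x-v|^2-t$. Thus $v$ is unsafe, and $g_{v,t}(0)\ge w$ for small $w$.

For $w\le\theta\le\frac1{32}$, let $\mu_\theta$ be the law of $g_{v,t}$ when $(v,t)$ is uniform on $V\times[\theta,2\theta]$. For fixed $x$, the event $|g_{v,t}(x)|<w$ forces $|x-v|\le C\sqrt\theta$. Given $v$, it confines $t$ to an interval of length $2w/b$. By the observation and a union bound, a complete default implies

$$
\mu_\theta(\text{not successful})\ge1-Cnw\,\theta^{d/2-1}. \tag{8}
$$

*Proof (Theorem 2, lower bound).* By (P3), the event that $g\ge1$ on $\mathbb X'$ has a probability $p_1>0$. On this event the default run takes place, and for $Kw\le1$ it is correct only if it is complete. For $\delta\le p_1/2$, the default is therefore complete with probability at least $1/2$.

By (P2) and (P3), we can write $g/\phi=q-\xi_0-\langle\xi,x\rangle$, where $q$ is independent of the nondegenerate Gaussian vector $(\xi_0,\xi)$. With positive probability, $I\preceq\nabla^2q\preceq3I$ and $\|q\|_{C^1}\le C$. For such $q$, the map

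$$
(v,t)\mapsto(\xi,\xi_0)=\big(\nabla q(v),\ q(v)-\langle\nabla q(v),v\rangle+t\big)
$$

produces the functions (7). It is injective, has Jacobian at least one, and has a uniformly bounded image. Hence the prior dominates $c_1\theta$ times a mixture, over $q$, of the laws $\mu_\theta$. With (8) we obtain

$$
\delta\ge\tfrac12c_1\theta\,\big(1-Cnw\,\theta^{d/2-1}\big).
$$

Consequently,

$$
n\ge c\,w^{-1}\theta^{1-d/2}\qquad\text{whenever}\quad\max(w,4\delta/c_1)\le\theta\le\tfrac1{32}. \tag{9}
$$

Take the largest admissible $\theta$ if $d\le2$, and the smallest if $d\ge3$. $\square$

*Proof (Corollary 1).* For the first assertion, use half of the budget to obtain $U$. Partition $\mathbb X$ into order $n$ equal cubes, and use the other half to query one point of $U$ in each cube that meets $U$.

For the converse, let $\rho=An^{-1/d}$, and now call the default complete if its queries are $\rho$-dense in $\mathbb X$. As before, this has probability at least $1/2$. If $\theta\ge2\rho^2$, a complete default contains a query at which $g_{v,t}<0$. So (8) and (9) remain valid for such $\theta$, and for large $n$ this includes $\theta=1/32$. This settles $d\le2$. For $d\ge3$, take $\theta=\max(w,4\delta/c_1,2\rho^2)$. If the last term is the largest, (9) gives $n^{2/d}w\ge c_A$, and so $n\ge c_Aw^{-d/2}\ge c_AN(w,\delta)$. Otherwise (9) is the claim. $\square$

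*Proof (Theorem 1, lower bound).* Take $q(x)=|x|^2$. Multiply $\phi$ by a small constant, so that $\phi$ and all $g_{v,t}$ belong to $\mathcal G$ and to the unit ball of the RKHS. The instance $g=\phi$ shows that the default is complete with probability at least $9/10$. Then (8) proves the claim for $d=1$ with $\theta=1/32$, and for $d\ge3$ with $\theta=w$.

For $d=2$, we have to show that one query cannot serve holes of many different sizes. Fix a complete default and put $\omega=w/b$. Draw $v$ uniformly from $V$, and draw $t\in[\omega,\frac1{16}]$ with density $1/(Zt)$, where $Z=\log(1/(16\omega))$. With $x_0=0$, define

$$
u_i=|x_i-v|^2,\qquad D_i=\min_{j<i}u_j-u_i .
$$

Call $i$ the *contact* if it is the first index with $u_i-t<\omega$. Equivalently,

$$
u_i-\omega<t\le u_i+D_i-\omega .
$$

All earlier labels are $+1$, so $x_i$ is indeed queried. The contact is a failure if $t\ge u_i$, and we call it *harmless* otherwise. Let $\beta$ be the probability that there is no contact or that the contact is a failure. In both cases the run is not successful.

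Suppose first that $t$ leads to a harmless contact $i$ with $D_i>2\omega$. Then $t+\omega$ leads to a failure at the contact $i$. This shift decreases the density by a factor of at most two, and leaves the range of $t$ with probability $O(w)$. All such contacts together therefore have probability at most $2\beta+O(w)$.

A contact at a given $i$ with $D_i\le2\omega$ has probability at most

$$
\frac CZ\int_{\{0<D_i\le2\omega\}}\frac{D_i}{\max(\omega,u_i)}\,dv . \tag{10}
$$

Let $\sigma=\min_{j<i}|x_i-x_j|$. If $\sigma=0$, the domain of integration is empty. Otherwise, $D_i$ is a minimum of affine functions of $v$ whose gradients have norm at least $2\sigma$. Its level curves bound convex sets, so they have length at most $2\pi R$ inside $B(x_i,R)$. By the coarea formula, the part of the domain in this disc has area at most $C\min(R^2,\omega R/\sigma)$.

On the same part, $D_i\le\min(2\omega,\,2\sigma R+\sigma^2)$. For $R\ge\sqrt\omega$, this is at most $3\min(\omega,\sigma R)$. Now split the plane into the disc of radius $\sqrt\omega$ around $x_i$ and the annuli with outer radii $R=2^l\sqrt\omega$. Each piece contributes at most

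$$
CR^{-2}\min(\omega,\sigma R)\min(R^2,\omega R/\sigma)=C\omega\min\Big(\frac{\sigma R}\omega,\frac\omega{\sigma R}\Big)
$$

to the integral. These terms sum to $O(\omega)$, whatever the value of $\sigma$. Hence (10) is at most $Cw/Z$.

Altogether, $1\le3\beta+O(w)+Cnw/Z$. If $n\le cZ/w$, then $\beta\ge1/4$. The average probability of an unsuccessful run is then at least $9/40>1/10$, a contradiction. $\square$

### 7.3 Proof of the Failure Count

*Proof (Theorem 3, part 1).* By (P1) there is an $L=L(\delta)$ such that, except with probability $\delta/2$, three properties hold: the derivatives up to order $s$ are bounded by $L$, we have $g(0)\ge1/L$, and $|\nabla g|\ge1/L$ wherever $|g|\le1/L$. Assume these properties and $E$. Constants may now depend on $L$.

By the implicit function theorem, there is an $r_0>0$ such that each $p\in\partial\Omega$ has a neighborhood containing $B(p,r_0)$ in which the zero set is one graph and $\{g>0\}$ is its connected upper side. Thus each component of $\partial\Omega$ has distance at least $r_0$ from all other zeros, and $m\le C$. Moreover, a safe point at distance less than $r_0$ from $\Omega$ belongs to $\Omega$.

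On $\{|g|\le1/L\}$, the flow of $\nabla g/|\nabla g|^2$ changes $g$ at unit rate and has speed at most $L$. Pushing paths upward along it shows that $\Omega\cap\{g\ge\vartheta\}$ is path-connected for $0<\vartheta\le1/L$.

*Tracing a component.* Let $y\in\Omega$ satisfy $w/2\le g(y)<w$. It lies within $Lw$ of a component $\Sigma$ of $\partial\Omega$. Lemma 1 with $\lambda=L$ and a small $\eta$ yields a direction $e$ with $\partial_eg(y)\ge1/(2L)$. Apply Lemma 2 with the constant $2L$. Repeat both steps from any probe endpoint whose distance from all previous centers is at least $\varrho/2$.

By packing, this stops after at most $C$ repetitions. For small $w$, every point of $\Sigma$ within $\varrho$ of a center is then within $3\varrho/4$ of a center. Since $\Sigma$ is connected, it is covered entirely. We thus know $\Sigma$ up to Hausdorff distance $C_2w$, after $Cw^{-(d-1)/s}$ queries and no failure. Over all components, only $C$ readings are needed. Averaging makes them accurate to $\eta$, except with probability $\delta/2$.

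*Finding the components.* Take a grid $r\mathbb Z^d$ with a small constant $r<r_0$, and mark the origin. Let $\hat\Sigma$ be the union of the surfaces traced so far, and put $M=\lceil(2L/w)^{1/(k+1)}\rceil$.

As long as some marked node $u$ with $\operatorname{dist}(u,\hat\Sigma)\ge3r$ has an unmarked neighbor, scan the edge from $u$ to it in $M$ equal steps. If all labels are $+1$, mark the neighbor, which lies in $\Omega$. Otherwise stop at the first other response. Divide the last step into $M$ parts and scan it again from its positive end, for $k+1$ scans in total.

Each of the first $k$ scans causes at most one failure. The last has steps of length at most $w/(2L)$. It causes no failure and ends at a point $y\in\Omega$ with $w/2\le g(y)<w$. The component near $y$ is new, because $\operatorname{dist}(u,\hat\Sigma)\ge3r$, and we trace it. Altogether there are at most $km$ failures and $C(M+w^{-(d-1)/s})$ queries.

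*Correctness.* Suppose that a component $\Sigma$ is still missing at termination. Fix a small constant $\vartheta$, and take a flow line that crosses $\Sigma$ from level $\vartheta$ down to level $-\vartheta$. Join the origin to its upper end within $\Omega\cap\{g\ge\vartheta\}$. The resulting curve has distance at least $c$ from all other components, where $c$ does not depend on $r$.

For small $r$, some grid path follows this curve, stays at distance at least $3r$ from $\hat\Sigma$, and ends at an unsafe node. By the termination rule, all its nodes are marked. This is a contradiction.

Hence $\hat\Sigma$ is within Hausdorff distance $C_2w$ of $\partial\Omega$. Output the component of $\{x:\operatorname{dist}(x,\hat\Sigma)>C_2w\}$ containing the origin. It avoids $\partial\Omega$, so it lies in $\Omega$. It contains $\Omega_{Kw}$ for $K>2C_2L$. Outside the assumed events, the scheme is stopped at its budget or when a query would leave $\mathbb X'$. $\square$

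*Proof (Theorem 3, part 2).* Let $\chi$ be an RKHS function with $\chi\ge c$ on a set $S\subseteq\mathbb X'$. Let $\mathcal U$ be a set of functions with two properties:

- (a) Members of $\mathcal U$ that differ by a multiple of $\chi$ give the same responses outside $S$.
- (b) Every $g\in\mathcal U$ takes the value $Kw$ at some point of $S\cap\Omega_{Kw}$.

We claim that

$$
\Pr\big[g\in\mathcal U,\ \text{correct output},\ \text{at most }k\text{ failures in }S\big]\le C(n+1)^{k+1}w. \tag{11}
$$

Write $g=g_\perp+\xi\chi$ as in (P3). Fix $g_\perp$, the noise sequence and the internal randomness, and consider the values of $\xi$ with $g\in\mathcal U$. By (a), a run without warnings in $S$ is determined by the times of its labels $-1$ in $S$. There are at most $(n+1)^k$ such runs with at most $k$ of these labels.

These runs contain at most $n(n+1)^k$ queries in $S$. Each of them lies in the band only for $\xi$ in an interval of length $2w/c$. Outside these intervals, an actual run with at most $k$ failures in $S$ is one of the listed runs.

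Suppose that the output of a listed run is correct for two values $\xi'<\xi$. It contains the point given by (b) for $\xi$, and this point must be safe for $\xi'$. Hence $\xi-\xi'\le Kw/c$. The event in (11) therefore confines $\xi$ to a set of measure $C(n+1)^{k+1}w$. Since $\xi$ has a bounded density, (11) follows. Its right side tends to zero for the budgets considered.

For a general prior, take $\chi=\phi$, $S=\mathbb X'$ and $\mathcal U=E\cap\{g(0)\ge Kw\}$. Property (b) holds at the first point with $g=Kw$ on a ray from the origin. The event $g(0)<Kw$ has conditional probability $O(w)$. This proves the first assertion.

For a Matérn prior, let $g_*\in E$ have no critical zero, and let $\Sigma_1,\dots,\Sigma_m$ be its boundary components. Choose smooth functions $0\le\chi_j\le1$ with disjoint compact supports, such that $\chi_j=1$ near $\Sigma_j$ and the support of $\chi_j$ contains no other zero of $g_*$. They belong to the RKHS by (P2). Put $S_j=\{\chi_j=1\}$.

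Let $\mathcal U$ be a sufficiently small $C^1$ ball around $g_*$. Regular level sets are stable, so all its members lie in $E$ and have $m$ boundary components. On $\{0<\chi_j<1\}$, they have the sign of $g_*$ and are bounded away from zero. This gives (a) for small $w$. For (b), fix a path from the origin that stays in the safe component of $g_*$ until it crosses $\Sigma_j$, and ends just beyond it. For $g\in\mathcal U$ and small $w$, the first point of this path with $g=Kw$ lies in $S_j$.

A run with fewer than $(k+1)m$ failures has at most $k$ failures in some $S_j$. By (11), the probability of such a run with a correct output and $g\in\mathcal U$ tends to zero.

Finally, $C^1(\mathbb X')$ is separable, so countably many such balls cover $E$ up to a null set. Finitely many of them cover $E$ up to an arbitrarily small probability, which completes the proof. $\square$
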